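# ALMOST EVERYWHERE WELL-POSED BEST RESPONSE DYNAMICS FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH DEFINABLE OR SECOND-ORDER NONDEGENERATE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best response map of a player convex generalized Nash equilibrium problem need not be Lipschitz, or even continuous. Working on an open set where best responses exist and are locally bounded, we prove for two classes of games that the best response dynamics nevertheless has a unique trajectory from almost every starting point, and that the relaxation method follows this trajectory as its step sizes vanish. The first class consists of all games with semialgebraic (more generally, definable) data and almost everywhere unique best responses. It requires no constraint qualification. The second consists of regularized games with $C^2$ data whose strategy sets either have a Slater point or are singletons satisfying a second-order condition. For this class the regularized Nikaido-Isoda merit function is also locally Lipschitz. A $C^\infty$ counterexample shows that the second-order condition cannot be dropped.

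**Key Words:** Generalized Nash equilibrium problem; player convex; best response dynamics; relaxation method; Slater condition; o-minimal structure.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), each player $\nu=1,\dots,N$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. The player minimizes a cost $\theta_\nu(\cdot,x^{-\nu})$ over the set
$$X_\nu(x^{-\nu}):=\{y\in\mathbb R^{n_\nu}\mid g_i^\nu(y,x^{-\nu})\le0,\ i=1,\dots,m_\nu\}.$$
An equilibrium is a vector at which all players do so simultaneously. We put $\Omega(x):=\prod_\nu X_\nu(x^{-\nu})$ and $W:=\{x\mid x\in\Omega(x)\}$. Unless stated otherwise, the game is *player convex* in the following sense.

**Assumption 1.1** *All functions $\theta_\nu$ and $g_i^\nu$ are continuous on $\mathbb R^n$ and convex in $x^\nu$.*

For $\alpha\ge0$, the (regularized) best responses are
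$$Y_\alpha^\nu(x):=\operatorname*{argmin}_{y\in X_\nu(x^{-\nu})}\Big[\theta_\nu(y,x^{-\nu})+\frac\alpha2\|y-x^\nu\|^2\Big],\qquad Y_\alpha(x):=\prod_\nu Y^\nu_\alpha(x).\tag{1}$$
If $\alpha>0$ and $\Omega(x)\neq\emptyset$, then $Y_\alpha(x)$ is a single point $y_\alpha(x)$. Dreves, Kanzow and Stein [10] show that the fixed points of $y_\alpha$ are exactly the equilibria, and they build optimization reformulations on this map. They obtain continuity when each strategy set has a Slater point or is a singleton, and piecewise smoothness under a further constant rank assumption.

The simplest method based on (1) is the relaxation method (cf. [24])
$$z_{k+1}\in z_k+h_k\big(Y_\alpha(z_k)-z_k\big).\tag{2}$$
Its continuous counterpart is the best response dynamics (cf. [13])
$$\dot x\in Y_\alpha(x)-x.\tag{3}$$
A GNEP often has a continuum of equilibria, so it matters which of them is approached. The first question is whether the starting point determines the trajectory at all.

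The usual way to obtain uniqueness is to verify a Lipschitz condition; see [16] for a recent instance in equilibrium seeking. For (1), such a condition holds under the Slater and constant rank conditions [18]. Under the Slater condition alone it can fail [19], and differential equations driven by such minimizers can have several solutions [17]. Without Slater points, $y_\alpha$ can be discontinuous [10, Example 3.12].

We show that in games these defects affect only a null set of starting points, under weak assumptions. Let $U$ be an open set on which $Y_\alpha$ is nonempty and locally bounded.

- If the data are definable, for example polynomial, and $Y_\alpha$ is single-valued almost everywhere (which is automatic for $\alpha>0$), then (3) has a unique trajectory in $U$ from almost every point, and (2) approximates it on compact time intervals. Neither a constraint qualification nor continuity of $Y_\alpha$ is needed (Theorem 3.1).
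- Let $\alpha>0$, let the data be $C^2$, and let every strategy set have a Slater point or be a singleton satisfying a second-order condition. Then the same conclusion holds, with approximation of every order below one (Theorem 5.1). Moreover, the merit function of [10] is locally Lipschitz on $U$ (Theorem 4.5).
- The Slater-or-singleton condition alone does not suffice. With $C^\infty$ data, uniqueness can fail on an entire half-space (Theorem 5.3).

The closest earlier results known to us concern finite games. Swenson, Murray and Kar [23] prove almost everywhere uniqueness for almost every finite potential game, and uniqueness in two-player finite games is studied in [21]. Our first theorem covers every finite $N$-player game without equivalent pure strategies (Corollary 3.2). For parametric minimizers, Ross and Witt Nyström [20] prove differentiability almost everywhere under a convexity hypothesis on the objective. This does not by itself give uniqueness of trajectories. Neither does the theory of DiPerna, Lions and Ambrosio [9, 3]: it selects one flow, but even for divergence-free Sobolev fields there can be further trajectories from a set of positive measure [5].

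Several ideas below are borrowed. The comparison of an arbitrary trajectory with a well-chosen one follows Caravenna and Crippa [6], and logarithmic estimates by maximal functions go back to Crippa and De Lellis [7]. The avoidance of sets of codimension two is due to Aizenman [1]. Lemma 4.4 adapts Glaeser's inequality [14], and Theorem 5.3 uses mixing on shrinking scales as in [2, 8].

Section 2 contains the general framework, and Section 3 treats definable data. Section 4 develops estimates for $C^2$ data without the Slater condition. They are applied to the dynamics in Section 5, and Section 6 concludes.

Notation: $\|\cdot\|$ is the Euclidean norm, $B_r(x)$ is an open ball, and $|A|$ is the Lebesgue measure of $A$. The letter $C$ denotes constants that may change from line to line.

## 2 Best Response Dynamics and Regular Starting Points

Let $U\subseteq\mathbb R^n$ be an open set on which $Y_\alpha$ has nonempty values and is locally bounded. Since $Y_\alpha$ may be discontinuous, we also consider the larger inclusion
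$$\dot x\in K(x)-x,\qquad K(x):=\bigcap_{\delta>0}\operatorname{cl}\operatorname{conv}Y_\alpha(B_\delta(x)\cap U).\tag{4}$$
Solutions are locally absolutely continuous curves in $U$ that satisfy the inclusion for almost all times.

**Definition 2.1** *A point $x_0\in U$ is called* regular *if (4) has exactly one maximal solution $\gamma:[0,\tau^*)\to U$ with $\gamma(0)=x_0$, and $\gamma$ also solves (3).*

Consider a sequence (2) with $0<h_k\le h$ and $\sum_k h_k=\infty$. Its *polygon* is the piecewise linear curve $z$ with $z(h_0+\dots+h_{k-1})=z_k$.

**Proposition 2.2** *Let $x_0$ be regular and $\tau<\tau^*$. As $h+\|z_0-x_0\|\to0$, the polygons are eventually defined on $[0,\tau]$ and converge there uniformly to $\gamma$, however the best responses are selected.*

**Proof.** Otherwise there are an $\varepsilon>0$, so small that the closed $\varepsilon$-neighbourhood of $\gamma([0,\tau])$ lies in $U$, and a sequence of polygons for which $\|z(t)-\gamma(t)\|$ first equals $\varepsilon$ at times $\tau_j\le\tau$. Up to these times the polygons are uniformly Lipschitz. Along a subsequence, $\tau_j\to\tau_\infty$ and the polygons converge to a curve $\eta$ with $\eta(0)=x_0$ and $\|\eta(\tau_\infty)-\gamma(\tau_\infty)\|=\varepsilon$. The map $K$ is upper semicontinuous with compact convex values, so $\eta$ solves (4) by the convergence theorem [4, Section 1.4]. This contradicts regularity. $\square$

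The game structure enters through one observation. A player's feasible set does not depend on that player's current strategy, and proximal maps are nonexpansive. Hence, for fixed $x^{-\nu}$,
$$x^\nu\mapsto Y^\nu_\alpha(x^\nu,x^{-\nu})\ \text{ is constant if }\alpha=0,\text{ and single-valued and 1-Lipschitz if }\alpha>0.\tag{5}$$

**Lemma 2.3** *Suppose that $Y_\alpha$ is single-valued and continuous on $U\setminus\Sigma$, where $\Sigma$ is a relatively closed null set. Let $O$ be open with compact closure in $U$, let $\tau>0$, and let $H:O\to[0,\infty]$ be lower semicontinuous and integrable. Then, for almost every $x_0\in O$, there are $\tau'\in(0,\tau]$ and a Lipschitz solution $\gamma:[0,\tau']\to U$ of (3) with $\gamma(0)=x_0$ such that*

*(a) $\gamma(t)\in O$ for $t<\tau'$, and $\gamma(\tau')\in\partial O$ if $\tau'<\tau$;*

*(b) $\gamma(t)\notin\Sigma$ for almost all $t$, and $\int_0^{\tau'}H(\gamma(t))\,dt<\infty$.*

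**Proof.** Add to $H$ the indicator functions of open neighbourhoods of $\Sigma$ of measure at most $2^{-k}$, $k\ge1$. We may thus assume that $H=\infty$ on $\Sigma\cap O$. The extension of $H$ by zero outside $O$ is still lower semicontinuous.

Put $b(x):=Y_\alpha(x)-x$ on $U\setminus\Sigma$. By (5), the distributional derivatives $\partial b_i/\partial x_i$ are bounded. Choose $\chi\in C_c^\infty(U)$ equal to one near $\operatorname{cl}O$, and let $b_j$ be a sequence of mollifications of $\chi b$. These fields are uniformly bounded, and $|\operatorname{div}b_j|\le\kappa$ with $\kappa$ independent of $j$. By Liouville's formula, their flows $\Phi_j$ satisfy
$$\int_{\mathbb R^n}\int_0^\tau H(\Phi_j(t,x))\,dt\,dx\le\tau e^{\kappa\tau}\int H .$$
By Fatou's lemma, for almost every $x_0\in O$ the inner integral is bounded along some subsequence. Along a further subsequence, $\Phi_j(\cdot,x_0)$ converges uniformly to a Lipschitz curve $\gamma$. Lower semicontinuity and Fatou's lemma give $\int_0^\tau H(\gamma)\,dt<\infty$.

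Stop $\gamma$ when it first meets $\partial O$. Then (a) and (b) hold. Whenever $\gamma(t)\notin\Sigma$, continuity of $b$ near $\gamma(t)$ gives $b_j(\Phi_j(t,x_0))\to b(\gamma(t))$. By dominated convergence, $\gamma$ solves (3). $\square$

We call such a curve an *$H$-curve*.

**Corollary 2.4** *Let $\Sigma$ be as in Lemma 2.3. Suppose that for every $O$ one can choose $H$ with the following property: every solution of (4) in $O$ that starts at the initial point of an $H$-curve agrees with it as long as both are defined. Then almost every point of $U$ is regular.*

**Proof.** Take an increasing exhaustion $O_j$ of $U$ with corresponding functions $H_j$. Apply Lemma 2.3 with $\tau=j$, and let $x_0$ avoid all the resulting null sets. A local solution from $x_0$ then exists. Any two solutions of (4) on $[0,\tau]$ starting at $x_0$ lie in some $O_j$ with $j\ge\tau$. They agree with the same $H_j$-curve, which by (a) is therefore defined on all of $[0,\tau]$. So they coincide and solve (3). $\square$

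The following examples show that the exceptional null set and property (5) both matter.

**Example 2.5** (a) Let $\alpha=1$. Three players control $(u,v)$, $s$ and $w$, respectively:
$$\begin{array}{lll}\text{Player 1:}&\min\ v&\text{s.t. } v\ge0,\ \ v+s^2u\ge w,\\ \text{Player 2:}&\min\ -s&\text{s.t. } s\le1,\\ \text{Player 3:}&\min\ -w&\text{s.t. } w\le(12-19s+8s^2)u.\end{array}$$
The Slater condition holds everywhere. For $c\in[0,1/12]$, consider
$$s=1-e^{-t},\qquad u=cs^3,\qquad v=0,\qquad w=cs^4(3-2s).$$
Along this curve, players 2 and 3 respond with their upper bounds. Player 1 responds with $(cs^2(3-2s),0)$, the multipliers being $1-3c(1-s)$ and $3c(1-s)$. Differentiation shows that the curve solves (3). All these trajectories start at the origin, and they converge to the distinct equilibria $(c,0,1,c)$.

(b) Let $u^*(s,w)$ be the first component of the projection of $(0,-1)$ onto $\{(u,v)\mid v\ge0,\ v+su\ge w\}$, a variant of the example in [19]. Then $u^*=w/s$ for $s\neq0$ and $0\le w\le s^2$. The system $\dot s=1$, $\dot w=2u^*(s,w)$ has all parabolas $w=cs^2$, $c\in[0,1]$, as trajectories, and one can switch between them at the origin. Uniqueness therefore fails on the open set $\{s<0,\ 0<w<s^2\}$. Thus our theorems do not extend to general equations driven by parametric minimizers. $\Diamond$

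## 3 Well-Posedness for Definable Data

*Definable* refers to a fixed o-minimal structure on the real field. One example is the class of semialgebraic sets and functions. A larger one also contains $\exp$, $\log$ and all restricted analytic functions. Sets described by first-order formulas in definable data are definable, and hence so is the graph of $Y_\alpha$. We use the following facts from [11, 12].

- A definable set is a finite disjoint union of $C^2$ cells. A cell of dimension $n-1$ in $\mathbb R^n$ is a graph $x_i=\omega(u)$, $u=(x_j)_{j\ne i}$, of a definable $C^2$ function on an open set. A definable map on an open subset of $\mathbb R^n$ is $C^2$ outside a definable set of dimension less than $n$.
- The frontier $\operatorname{cl}A\setminus A$ of a nonempty definable set has smaller dimension than $A$. Boundaries of definable subsets of $\mathbb R^d$, and definable subsets with empty interior, have dimension less than $d$.
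- In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

**Theorem 3.1** *Let all $\theta_\nu$ and $g_i^\nu$ be definable, let $\alpha\ge0$, and let $Y_\alpha$ be nonempty and locally bounded on the open set $U$. If $\alpha=0$, suppose also that $Y_0$ is single-valued almost everywhere in $U$; Assumption 1.1 is not needed in this case. Then almost every point of $U$ is regular.*

**Proof.** We may enlarge $U$ to the set of all points having a neighbourhood on which $Y_\alpha$ is nonempty, bounded, and single-valued on a dense subset. This set is open and definable. There is a relatively closed definable set $\Sigma\subseteq U$ of dimension less than $n$ outside which $Y_\alpha$ is single-valued and $C^1$.

Decompose $\Sigma$ into $C^2$ cells. Let $\Sigma'$ be the union of the cells of dimension at most $n-2$ and the frontiers of all cells. In Steps 1 and 2 we add to $\Sigma'$ finitely many definable sets of dimension at most $n-2$.

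Fix a cell $x_i=\omega(u)$ of dimension $n-1$, and use the coordinates $u$ and $s:=x_i-\omega(u)$. Near each point of this cell outside $\Sigma'$, we have $\Sigma=\{s=0\}$.

*Step 1: Tangential derivatives are bounded near most points of the cell.* Let $A$ be the definable set of those $u$ for which $\partial_uY_\alpha$, taken off $\Sigma$, is unbounded in every neighbourhood of $(u,0)$. We claim that $A$ has empty interior.

Otherwise there are an open box $Q\subseteq A$ and $\delta>0$ such that $Y_\alpha$ is bounded and $C^1$ on $G:=Q\times\{0<|s|<\delta\}$. On every line in a $u$-coordinate direction, each component of $Y_\alpha$ has a bounded number of intervals of monotonicity. Hence
$$\int_Q\|\partial_uY_\alpha(u,s)\|\,du\le C\qquad(0<|s|<\delta).\tag{6}$$
For $M>0$, put $Z:=\{(u,s)\in G\mid\|\partial_uY_\alpha\|>M\}$. The boundary of $Z$ relative to $G$ has dimension at most $n-1$, so its frontier has dimension at most $n-2$. For almost every $u\in Q$, a small ball around $(u,0)$ therefore misses this boundary. Each of its two open halves $s>0$ and $s<0$ is then contained in $Z$ or disjoint from $Z$. Since $u\in A$, at least one half is contained in $Z$. Fatou's lemma and (6) give
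$$|Q|\le\liminf_{s\downarrow0}\int_Q\big(1_Z(u,s)+1_Z(u,-s)\big)\,du\le 2C/M,$$
which is false for large $M$. This proves the claim.

Add to $\Sigma'$ the points of the cell lying over $A$ or over the boundaries of the sets $\{\partial_j\omega=0\}$. Near any remaining point $\bar x$ of the cell, $Y_\alpha$ is Lipschitz in $u$, uniformly in $s\ne0$. Moreover, each $\partial s/\partial x_j$ either vanishes identically or has no zero near $\bar x$.

*Step 2: The normal velocity is single-valued and Lipschitz.* Suppose that $\partial s/\partial x_j\ne0$ near $\bar x$, and let $\nu$ be the player who controls $x_j$. We show that $Y^\nu_\alpha$ is single-valued and Lipschitz near $\bar x$.

Let $x,x'\notin\Sigma$ be close to $\bar x$. Changing only the coordinate $x_j$, we can move $x$ to a point $x''$ with $s(x'')=s(x')$ and $\|x''-x\|\le C\|x'-x\|$. Apply (5) to $x,x''$ and Step 1 to $x'',x'$. This gives
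$$\|Y^\nu_\alpha(x')-Y^\nu_\alpha(x)\|\le C\|x'-x\|.$$
For $x\in\Sigma$, property (5) shows that $Y^\nu_\alpha(x)$ is the single point $\lim_{t\downarrow0}Y^\nu_\alpha(x+te_j)$. The estimate therefore extends to $\Sigma$.

The remaining players contribute only zero components to $\nabla s$. Consequently,
$$\beta(x):=\nabla s(x)^T(v-x)$$
does not depend on $v\in K(x)$ and is Lipschitz near $\bar x$. Every solution of (4) satisfies $\frac{d}{dt}s=\beta$ there.

Finally, add to $\Sigma'$ the boundary, relative to the cell, of the definable set of remaining points at which $\beta=0$. After doing this for all cells, every $\bar x\in\Sigma\setminus\Sigma'$ is of one of two types: (i) $\beta(\bar x)\ne0$, or (ii) $\beta=0$ on $\Sigma$ near $\bar x$.

*Step 3: Local uniqueness.* From a point outside $\Sigma$, solutions of (4) are locally unique by the Picard-Lindelöf theorem. Along a solution starting at a point of type (i), $s$ is strictly monotone. Using $s$ as the independent variable, we obtain for $s\ne0$
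$$\frac{du}{ds}=\frac{(Y_\alpha(x)-x)_u}{\beta(x)},\qquad\frac{dt}{ds}=\frac1{\beta(x)}.$$
The right-hand sides are bounded and Lipschitz in $u$, uniformly in $s$. Gronwall's lemma gives local uniqueness again.

Near a point of type (ii), we have $|\beta|\le C|s|$. Every solution starting there remains in $\Sigma$ for a positive time.

*Step 4: Conclusion.* The set $\Sigma'$ has $(n-1)$-dimensional Hausdorff measure zero. For each $k$, cover it by balls $B_{\rho_{kl}}(c_{kl})$ with $\sum_l\rho_{kl}^{n-1}\le2^{-k}$, and set
$$H:=\sum_{k,l}\rho_{kl}^{-1}\,1_{B_{2\rho_{kl}}(c_{kl})}.$$
This function is lower semicontinuous and integrable.

Let $\gamma$ be an $H$-curve with Lipschitz constant $L\geq 1$. If $\gamma(t)\in\Sigma'$ for some $t<\tau'$, then for every large $k$ the curve spends a time of at least $\rho_{kl}/L$ in one of the doubled balls. This would give $\int H(\gamma)\,dt=\infty$. So $\gamma$ avoids $\Sigma'$ before time $\tau'$. It also avoids the points of type (ii), because it spends zero time in $\Sigma$.

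By Step 3, local uniqueness holds at $\gamma(t)$ for every $t<\tau'$. Corollary 2.4 completes the proof. $\square$

The theorem covers, for instance, the discontinuous map $y_\alpha$ of [10, Example 3.12]. It also covers mixed extensions of finite games. Call two pure strategies of a player *equivalent* if they give that player the same cost against every pure profile of the others.

**Corollary 3.2** *Consider a finite $N$-player game in which no player has two equivalent pure strategies. Then (3) with $\alpha=0$ has exactly one solution on $[0,\infty)$ from almost every mixed strategy profile.*

**Proof.** Describe each simplex by all but one of its coordinates, and take $U=\mathbb R^n$. The difference between the expected costs of two pure strategies is a nonzero polynomial in $x^{-\nu}$, so best responses are unique almost everywhere. Theorem 3.1 applies. Maximal solutions of (4) are global because $K$ is bounded. $\square$

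## 4 Smoothness Properties without the Slater Condition

For data that are not definable, the decomposition of Section 3 is unavailable. We replace it by quantitative estimates under the following condition.

**Assumption 4.1** *We have $\alpha>0$, all $\theta_\nu$ and $g_i^\nu$ are $C^2$, and $\Omega(x)\ne\emptyset$ for all $x$ in the open set $U$. Moreover, whenever $x\in U$, $y\in X_\nu(x^{-\nu})$ and $0\ne\lambda\in\mathbb R^{m_\nu}_+$ satisfy*
$$\lambda_ig_i^\nu=0\ \text{ for all } i,\qquad\sum_i\lambda_i\nabla_yg_i^\nu=0\tag{7}$$
*at $(y,x^{-\nu})$, the matrix $\sum_i\lambda_i\big(\nabla^2_{yy}g_i^\nu+\nabla_yg_i^\nu(\nabla_yg_i^\nu)^T\big)$ is positive definite there.*

**Remark 4.2** (a) Under the Slater condition, (7) has no nonzero solution, so the last requirement is void. More generally, the requirement holds if the constraints whose Hessians in $y$ are not everywhere positive definite have a common strictly feasible point. If all these Hessians are positive definite, nothing beyond nonemptiness is required of the strategy sets.

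(b) If the Slater condition fails, every feasible $y$ minimizes $\max_ig_i^\nu(\cdot,x^{-\nu})$, so (7) has a nonzero solution. The convex function $\sum_i\lambda_i(e^{g_i^\nu}-1)$ then has value zero, gradient zero and a positive definite Hessian at $y$. It is thus positive elsewhere, and $X_\nu(x^{-\nu})=\{y\}$. Hence Assumption 4.1 is a second-order form of the Slater-or-singleton condition of [10]. $\Diamond$

We work with one player at a time and consider
$$\varphi(x):=\min_y\{f(y,x)\mid g_i(y,x)\le0,\ i=1,\dots,m\}\tag{8}$$
for $x$ in an open set $P\subseteq\mathbb R^d$. The data are $C^2$ and convex in $y$, with $\nabla^2_{yy}f\succeq\alpha I$. For every $x\in P$, the constraints are feasible and satisfy the last requirement of Assumption 4.1. Let $y(x)$ be the minimizer. For two parameters $x,x'$, write $\Delta x:=x'-x$, $\Delta y:=y(x')-y(x)$ and $\Delta\varphi:=\varphi(x')-\varphi(x)$.

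**Lemma 4.3** *The map $y(\cdot)$ is continuous. For every $\bar x\in P$ there are a closed ball $D\subseteq P$ with centre $\bar x$ and radius $2\delta\le2$, and constants $\mu,C_0,L>0$, with the following property. For each $x\in D$ there are $\lambda_0\in[0,1]$ and $q\in\mathbb R^d$ with $\|q\|\le L$ such that*
$$\lambda_0\Delta\varphi\ge q^T\Delta x+\mu\|\Delta y\|^2-C_0\|\Delta x\|^2\qquad\text{for all }x'\in D.\tag{9}$$

**Proof.** Continuity at parameters with a Slater point is classical [15]; compare [10, Lemma 3.4]. At any other parameter $\bar x$, the feasible set is a singleton $\{\bar y\}$. Let $g:=\max_ig_i$ and $\varepsilon>0$. For some $c>0$, we have $g(\cdot,\bar x)\ge 3c$ on the sphere of radius $\varepsilon$ around $\bar y$. For $x$ near $\bar x$, it follows that $g(\cdot,x)\ge2c$ on this sphere and $g(\bar y,x)\le c$. By convexity, all feasible points lie inside the sphere. This proves continuity.

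Put $G_i:=e^{g_i}-1$. Let $\Lambda(x)$ be the set of all $(\lambda_0,\lambda)$ in the unit simplex for which $\lambda_iG_i=0$ for all $i$ and $\nabla_y\ell=0$ at $(y(x),x)$, where
$$\ell:=\lambda_0f+\sum_i\lambda_iG_i .$$
By the Fritz John theorem, $\Lambda(x)\ne\emptyset$. The map $\Lambda$ has a closed graph. For each element of $\Lambda(\bar x)$, the matrix $\nabla^2_{yy}\ell(y(\bar x),\bar x)$ is positive definite. This follows from $\alpha>0$ if $\lambda_0>0$, and from Assumption 4.1 if $\lambda_0=0$.

By compactness, we can choose $\mu>0$, the ball $D$, and a closed ball $Y\supseteq y(D)$ such that $\nabla^2_{yy}\ell\succeq4\mu I$ on $Y\times D$ for all multipliers in $\Lambda(D)$. Let $L$ bound the first and second derivatives of $f$ and the $G_i$ on $Y\times D$.

Take $(\lambda_0,\lambda)\in\Lambda(x)$ and $q:=\nabla_x\ell(y(x),x)$. Feasibility of $y(x')$, complementarity and Taylor's formula give
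$$\lambda_0\Delta\varphi\ge\ell(y(x'),x')-\ell(y(x),x)\ge q^T\Delta x+2\mu\|\Delta y\|^2-L\|\Delta y\|\|\Delta x\|-\tfrac L2\|\Delta x\|^2 .$$
Young's inequality yields (9). $\square$

We call $(\lambda_0,q)$ *admissible at $x$* if $\lambda_0\in[0,1]$, $\|q\|\le L$, and (9) holds. Let $D'$ be the closed ball of radius $\delta$ around $\bar x$. The difficulty is that $\lambda_0$ may be arbitrarily small or zero. The next lemma compensates for this by using feasibility for *all* nearby parameters.

**Lemma 4.4** *There is a constant $C$ such that every admissible pair at a point $x\in D'$ satisfies*
$$\|q\|\le C\lambda_0\qquad\text{and}\qquad\|\Delta y\|\le C(\lambda_0+\|\Delta x\|)\quad\text{for all }x'\in D.$$

**Proof.** Insert $\Delta\varphi\le L(\|\Delta y\|+\|\Delta x\|)$ into (9). Young's inequality gives
$$q^T\Delta x+\tfrac\mu2\|\Delta y\|^2\le C(\lambda_0^2+\|\Delta x\|^2).\tag{10}$$
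If $q\ne0$, choose $\Delta x=\sigma q/\|q\|$ with $0<\sigma\le\delta$. Then $\sigma\|q\|\le C(\lambda_0^2+\sigma^2)$. The first bound follows by taking $\sigma=\delta\lambda_0$ if $\lambda_0>0$, and by letting $\sigma\downarrow0$ otherwise. Substituting it into (10) gives the second. $\square$

To state the consequence for the reformulations of [10], put
$$v_\alpha(x,z):=\sum_\nu\Big[\theta_\nu(x)-\min_{y\in X_\nu(z^{-\nu})}\Big(\theta_\nu(y,x^{-\nu})+\frac\alpha2\|y-x^\nu\|^2\Big)\Big].$$
The constrained reformulation minimizes $V_\alpha(x):=v_\alpha(x,x)$ over $W$. The unconstrained one minimizes
$$\bar V_{\alpha\beta}(x):=v_\alpha(x,P_X[x])-v_\beta(x,P_X[x])+c\|x-P_X[x]\|^2,$$
where $\beta>\alpha$, $c>0$, and $P_X$ is the projection onto $X:=\operatorname{cl}\operatorname{conv}W$.

**Theorem 4.5** *Under Assumption 4.1, $V_\alpha$ is locally Lipschitz on $U$, and $y_\alpha$ is locally Hölder continuous with exponent $1/2$ on $U$. If $\emptyset\ne X\subseteq U$, then $\bar V_{\alpha\beta}$ is locally Lipschitz on $\mathbb R^n$.*

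**Proof.** Let $x,x'\in D'$, and let $(\lambda_0,q)$ be admissible at $x$. If $\|\Delta x\|\ge\lambda_0$, Lemma 4.4 gives
$$|\Delta\varphi|\le L(\|\Delta y\|+\|\Delta x\|)\le C\|\Delta x\|.$$
If $\|\Delta x\|<\lambda_0$, divide (9) by $\lambda_0$ and use $\|q\|\le C\lambda_0$ to obtain $\Delta\varphi\ge-C\|\Delta x\|$. Exchanging $x$ and $x'$ shows that $\varphi$ is Lipschitz on $D'$. Then (9) yields $\|\Delta y\|^2\le C\|\Delta x\|$.

Apply this to each player's problem with the parameter $(x,z)\in\mathbb R^n\times U$. The assertions follow because $P_X$ is Lipschitz. $\square$

**Remark 4.6** Let $\theta_1(x)=x_1$. With the constraint $x_1^2\le x_2$, the regularized optimal value at $x_1=0$ behaves like $-\sqrt{x_2}$. So Theorem 4.5 needs nonemptiness on an open set. With the constraint $x_1^4\le x_2^2$, it behaves like $-\sqrt{|x_2|}$. So the Slater-or-singleton condition alone is not enough either. $\Diamond$

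Hölder continuity is too weak for uniqueness of trajectories. The next lemma is the central estimate. Each dyadic range of $\lambda_0$ contributes one bounded monotone map, and these contributions add up on the level of *squared* distances.

**Lemma 4.7** *For every $r\in(0,1/2]$ there is a selection $T_r$ of the subdifferential of a convex function on $\mathbb R^d$ such that $\|T_r\|\le C\log(1/r)$ everywhere and*
$$\|\Delta y\|^2\le\big(T_r(x')-T_r(x)\big)^T\Delta x+C(\|\Delta x\|^2+r^2)\qquad\text{for all }x,x'\in D'.\tag{11}$$
*The constant $C$ does not depend on $r$.*

**Proof.** Choose $J\geq 1$ with $2^{-J}\le r<2^{1-J}$. For $0\le j<J$, let $E_j$ be the set of points of $D'$ having an admissible pair with $\lambda_0\in[2^{-j-1},2^{-j}]$. Define $E_J$ in the same way with $\lambda_0\in[0,2^{-J}]$. These sets are closed and cover $D'$.

*Step 1: One monotone map for each $j<J$.* Put $\varphi_j(x):=2^{-j}\varphi(x)+2C_0\|x\|^2$. For $x\in E_j$, choose a corresponding admissible pair and set
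$$p(x):=2^{-j}q/\lambda_0+4C_0x.$$
Then $\|p(x)\|\le C$, independently of $j$. Multiplying (9) by $2^{-j}/\lambda_0\in[1,2]$ gives
$$\varphi_j(x')\ge \varphi_j(x)+p(x)^T\Delta x+\mu\|\Delta y\|^2\qquad(x\in E_j,\ x'\in D').\tag{12}$$
The function
$$\psi_j(z):=\sup_{x\in E_j}\big[\varphi_j(x)+p(x)^T(z-x)\big]$$
is convex and $C$-Lipschitz on $\mathbb R^d$; take $\psi_j=0$ if $E_j=\emptyset$. By (12), it equals $\varphi_j$ on $E_j$, and $p(x)\in\partial\psi_j(x)$ there. Let $S_j$ be a selection of $\partial\psi_j$ that equals $p$ on $E_j$. Adding (12) to the same inequality with the points exchanged yields
$$2\mu\|y(a')-y(a)\|^2\le\big(S_j(a')-S_j(a)\big)^T(a'-a)\qquad(a,a'\in E_j).\tag{13}$$

*Step 2: Splitting a segment.* Fix $x,x'\in D'$ and put $x(\sigma):=x+\sigma\Delta x$. There are numbers $0=\sigma_0<\dots<\sigma_k=1$ and *distinct* indices $j_1,\dots,j_k$ with $x(\sigma_{l-1}),x(\sigma_l)\in E_{j_l}$.

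Indeed, given $\sigma_{l-1}<1$, choose $j_l$ such that $E_{j_l}$ contains $x(\sigma)$ for values $\sigma>\sigma_{l-1}$ arbitrarily close to $\sigma_{l-1}$. By closedness it contains $x(\sigma_{l-1})$. Let $\sigma_l$ be the largest $\sigma\le1$ with $x(\sigma)\in E_{j_l}$. This index cannot occur again, so the construction terminates.

*Step 3: Summation.* Put $d_j:=(S_j(x')-S_j(x))^T\Delta x\ge0$. For $j_l<J$, inequality (13) and monotonicity of $S_{j_l}$ along the segment give
$$2\mu\|y(x(\sigma_l))-y(x(\sigma_{l-1}))\|^2\le(\sigma_l-\sigma_{l-1})\,d_{j_l}.$$
At most one piece has $j_l=J$, and Lemma 4.4 applies to it. The Cauchy-Schwarz inequality now yields
$$\|\Delta y\|\le\Big(\frac1{2\mu}\sum_{j<J}d_j\Big)^{1/2}+C(r+\|\Delta x\|).$$
Squaring proves (11) with $T_r:=\mu^{-1}\sum_{j<J}S_j$. $\square$

**Proposition 4.8** *Let Assumption 4.1 hold, put $b(x):=y_\alpha(x)-x$, and let $O$ be open with compact closure in $U$. Then the lower semicontinuous functions*
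$$L_r(x):=\sup_{x'\in O}\frac{\|b(x')-b(x)\|}{\|x'-x\|+r}$$
*satisfy $\int_OL_r\le C\sqrt{\log(1/r)}$ for all $r\in(0,1/2]$.*

**Proof.** Apply Lemma 4.7 to one player's problem, with $P=U$. The map $T_r$ is almost everywhere the gradient of a convex function. So $\pi:=\operatorname{div}T_r$ is a nonnegative measure, and testing it with a cutoff function gives $\pi(D')\le C\log(1/r)$. Integration by parts yields
$$\int_{B_s(z)}\big(T_r(w)-T_r(z)\big)^T(w-z)\,dw=\frac12\int_{B_s(z)}\big(s^2-\|w-z\|^2\big)\,d\pi(w).$$
If $B_s(z)\subseteq D'$, it follows from (11) that
$$\int_{B_s(z)}\|y(w)-y(z)\|^2dw\le\tfrac12s^2\pi(B_s(z))+C(s^2+r^2)|B_s(z)|.\tag{14}$$

Let $x,x'\in D'':=B_{\delta/8}(\bar x)$ and $\rho:=\|\Delta x\|>0$. Then $B_\rho(x)\subseteq B_{2\rho}(x')\subseteq B_{3\rho}(x)\subseteq D'$. Average the inequality
$$\|\Delta y\|^2\le2\|y(w)-y(x)\|^2+2\|y(w)-y(x')\|^2$$
over $w\in B_\rho(x)$, and use (14) twice. This gives
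$$\|\Delta y\|^2\le C\rho^2\big(1+\mathcal M(x)\big)+Cr^2,\qquad \mathcal M(x):=\sup_{s>0}\frac{\pi(B_s(x)\cap D')}{|B_s(x)|}.$$
The Hardy-Littlewood inequality [22] states that $|\{\mathcal M>a\}|\le C\pi(D')/a$ for all $a>0$. Integrating this distribution bound gives $\int_{D''}\sqrt{\mathcal M}\le C\sqrt{\pi(D')}$. Therefore
$$\int_{D''}\ \sup_{x'\in D''}\frac{\|\Delta y\|}{\|\Delta x\|+r}\,dx\le C\sqrt{\log(1/r)}.$$

Around each $\bar x\in\operatorname{cl}O$, choose a ball $D''$ that works for all players. Finitely many of the concentric balls of half the radius cover $\operatorname{cl}O$. For $x$ in such a smaller ball and $x'\in O\setminus D''$, the quotient defining $L_r$ is bounded independently of $r$. Summing over balls and players proves the assertion. $\square$

## 5 Well-Posedness for Twice Differentiable Data

**Theorem 5.1** *Under Assumption 4.1, almost every $x_0\in U$ is regular. Moreover, for almost every $x_0$, every $\tau<\tau^*$ and every $\varepsilon\in(0,1)$, there is a constant $C$ such that the polygons of (2) satisfy*
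$$\max_{0\le t\le\tau}\|z(t)-\gamma(t)\|\le C\big(h+\|z_0-x_0\|\big)^{1-\varepsilon}$$
*whenever $h+\|z_0-x_0\|$ is sufficiently small.*

**Proof.** Since $y_\alpha$ is continuous, both (3) and (4) read $\dot x=b(x)$, and Lemma 2.3 applies with $\Sigma=\emptyset$. Given $O$, put
$$r_k:=\exp(-2^k),\qquad H:=\sum_{k\ge0}2^{-3k/4}L_{r_k}.$$
Then $H$ is lower semicontinuous. By Proposition 4.8, $\int_OH\le C\sum_k2^{-k/4}<\infty$.

Let $\gamma$ be an $H$-curve, $A:=\int H(\gamma)\,dt$, and $M:=\sup_O\|b\|$. Let $z$ be a polygon, or a solution (in which case we set $h=0$). As long as $z$ stays in $O$, we have $\dot z(t)=b(\tilde z(t))$ for a point $\tilde z(t)\in O$ with $\|\tilde z(t)-z(t)\|\le Mh$. Thus $e:=\|z-\gamma\|$ satisfies $\dot e\le L_{r_k}(\gamma)(e+Mh+r_k)$ almost everywhere. Gronwall's lemma gives
$$e(t)\le\big(e(0)+Mh+r_k\big)\exp\big(A\,2^{3k/4}\big)\qquad\text{for every }k.\tag{15}$$
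If $h=e(0)=0$, the right-hand side tends to zero as $k\to\infty$. Corollary 2.4 now shows that almost every point is regular.

The proof of that corollary also shows the following. For almost every $x_0$ and every $\tau<\tau^*$, the curve $\gamma|_{[0,\tau]}$ lies in some $O$ and is part of a corresponding $H$-curve. For small $\eta:=h+e(0)>0$, take the least $k$ with $r_k\le\eta$. Then $2^k\le2\log(1/\eta)$, and (15) gives
$$e(t)\le(M+2)\,\eta\,\exp\big(2A(\log(1/\eta))^{3/4}\big)\le C\eta^{1-\varepsilon}.$$
For small $\eta$, this bound also prevents the polygon from leaving $O$ before time $\tau$. $\square$

For shared constraints, no qualification has to be assumed.

**Corollary 5.2** *Let $\alpha>0$, let the data be $C^2$, and let $W$ be bounded. Suppose that each $g_i^\nu$ either depends only on $x^\nu$ or is a constraint of all players. Then, for almost every $x_0$ at which all constraints hold strictly, (3) has exactly one solution on $[0,\infty)$, and the estimate of Theorem 5.1 holds for every $\tau$.*

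**Proof.** Let $U$ be the set of strictly feasible points. For $x\in U$, the vector $x^\nu$ is a Slater point for player $\nu$, so Assumption 4.1 holds. Let $g$ be a constraint and $S$ the set of players on whom it is imposed. By convexity, every solution in $U$ satisfies
$$\frac d{dt}g(x)\le\sum_{\nu\in S}\big[g(y^\nu_\alpha(x),x^{-\nu})-g(x)\big]\le-Ng(x).$$
Hence $g(x(t))\le e^{-Nt}g(x_0)<0$. On bounded time intervals, solutions therefore stay in compact subsets of $U$, and $\tau^*=\infty$. $\square$

Finally, we show that definability in Theorem 3.1 cannot be replaced by smoothness, and that the second-order condition in Theorem 5.1 cannot be replaced by the singleton property.

**Theorem 5.3** *There is a player convex GNEP with three scalar variables and $C^\infty$ data in which every strategy set is a singleton, $Y_\alpha$ is continuous, and (3) has at least two solutions from every point with $x_3\le0$, for every $\alpha\ge0$.*

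**Proof.** *Step 1: A planar system.* For $k\ge1$, put
$$a_k:=4^{-k},\qquad I_k:=[2^{-k},2^{1-k}],\qquad f_k(\xi):=a_k\sin(2\pi\xi/a_{k+1}).$$
Choose continuous functions $w_k$ supported in $I_k$ with $0\le w_k\le2^{k+1}$ and $\int w_k=1$. Let $F_1(t,\xi)$ and $F_2(t,\xi)$ be the sums of $w_k(t)f_k(\xi)$ over odd and even $k$, respectively. Both are continuous, since $|w_kf_k|\le2^{1-k}$, and both vanish for $t\notin(0,1)$. Consider
$$\dot\xi_1=F_1(t,\xi_2),\qquad\dot\xi_2=F_2(t,\xi_1).\tag{16}$$
During $I_k$ one coordinate, which we call passive, is constant. The other is increased by the value of $f_k$ at the passive coordinate. The roles alternate with $k$.

Fix $\xi^0\in\mathbb R^2$ and $l\geq 1$. At time $2^{-l}$, take a segment of length $a_{l+1}$ starting at $\xi^0$ in the direction that is passive on $I_l$, and transport it by (16). At the beginning of $I_k$, $k\le l$, the width of the resulting arc in either coordinate is at most $2\sum_{j>k}a_j=\frac23a_k$.

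Suppose that its width in the passive coordinate is at least $a_{k+1}$, as is true for $k=l$. Then $f_k$ takes both values $\pm a_k$ on the arc. At the end of $I_k$, the width in the other coordinate is therefore at least $2a_k-\frac23a_k\ge a_k$. This is the same hypothesis for $I_{k-1}$.

By induction, two of the transported points have distance at least $1/4$ at time $1$. Let $l\to\infty$. The Arzelà-Ascoli theorem gives two different solutions of (16) with $\xi(0)=\xi^0$. Both extend as constants to $t\le0$.

*Step 2: Best response form.* For $x_3<1$, put $t:=-\log(1-x_3)$ and
$$R_1(x_2,x_3):=e^{-t}F_1(t,e^tx_2),\qquad R_2(x_1,x_3):=e^{-t}F_2(t,e^tx_1).$$
Set $R_1=R_2=0$ for $x_3\ge1$, and let $R_3\equiv1$. These functions are continuous, and $R_\nu$ does not depend on $x_\nu$.

Along solutions of $\dot x=R(x)-x$ with $x_3<1$, the variable $t$ increases at unit speed. The substitution $\xi_i=e^tx_i$ turns the first two equations into (16). By Step 1, there are two solutions from every point with $x_3\le0$.

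*Step 3: Smooth constraints.* Fix $\nu$. Let $\phi\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Enumerate all triples consisting of an open ball $O_j\subseteq\mathbb R^2$ with rational centre and radius, a rational number $c_j$, and a sign $\epsilon_j$, such that $\epsilon_j(R_\nu-c_j)\le0$ on $O_j$. Choose smooth $\chi_j\ge0$ that are positive exactly on $O_j$, and put
$$g^\nu(x):=\sum_j\delta_j\,\chi_j(x^{-\nu})\,\phi\big(\epsilon_j(x_\nu-c_j)\big).$$
Here $\delta_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$ on $B_j(0)$.

Then $g^\nu$ is smooth, nonnegative and convex in $x_\nu$. All terms vanish if $x_\nu=R_\nu(x^{-\nu})$. Otherwise some term is positive, by continuity of $R_\nu$. Hence $X_\nu(x^{-\nu})=\{R_\nu(x^{-\nu})\}$. With $\theta_\nu=0$, we obtain $Y_\alpha(x)=\{R(x)\}$ for every $\alpha$. $\square$

## 6 Final Remarks

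A player's best response can be irregular only in the variables of the other players. This bounds the divergence of the best response field, and for definable data it makes the velocity across singular hypersurfaces Lipschitz outside a set of codimension two. For $C^2$ data, nonemptiness on an open set and a second-order condition at singletons take the place of the Slater and constant rank conditions.

The results concern trajectories for as long as they stay in an open set where best responses exist and are locally bounded. They do not assert convergence to an equilibrium, which need not exist in these classes. We have not obtained a rate of approximation in the definable case, and we do not know whether the loss of $\varepsilon$ in Theorem 5.1 is necessary.
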